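\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newenvironment{pf}{\noindent{\bf Proof.}\enspace}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\textit{Step #1:}}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\md{\vartheta^*_\varepsilon}
\def\dd{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On minimum distance estimation and goodness-of-fit testing for chaotic perturbed dynamical systems beyond the Lyapunov time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion with small noise $\e$ and a smooth trend depending on $p$ parameters is observed on a growing time interval. It starts from a known point drawn from an ergodic SRB measure of the unperturbed flow, with Lyapunov exponents $\lambda_1\ge\lambda_2\ge\cdots$. We assume identifiability and a generic rank condition. If $\lambda_{p+1}>0$, the best fitting deterministic trajectory follows the data on $[0,c\ln(1/\e)]$ when $c<1/\lambda_{p+1}$, while its mean square error stays away from zero when $c>1/\lambda_{p+1}$. Below this threshold, if $\lambda_{p+1}$ is simple, the normalized squared distance has a $\chi^2_1$ limit. This gives an asymptotically distribution free test without any linear transformation. If $p$ is at least the number of positive exponents, the measure is mixing and the zero exponent is simple, then the mean square error vanishes and the estimator is consistent on every growing horizon on which the occupation measure converges to the SRB measure.
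\end{abstract}

\section{Introduction}

This work deals with estimation and goodness-of-fit (GoF) testing for a dynamical system with small noise, when the observation time grows as the noise vanishes. Under the basic hypothesis the observed process in $\RR^d$ satisfies
\begin{equation}\label{sde}
\dd X_t=S(\vt,X_t)\,\dd t+\e\,\dd W_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
with unknown $\vt\in\Theta\subset\RR^p$. Let $x_t(\vt)$ be the solution for $\e=0$ and $\|\cdot\|$ the norm of $L^2[0,T]$. The minimum distance estimator (MDE) and the minimum distance are
$$
\md=\argmin_{\vt\in\Theta}\|X-x(\vt)\|,\qquad D_\e=\|X-x(\md)\|.
$$

For fixed $T$ the theory is well developed. The MDE is asymptotically normal \cite{Kut94}, and the law of the limit of $D_\e/\e$ depends on the model. Asymptotically distribution free (ADF) tests are obtained by a linear transformation of the residuals, which goes back to Khmaladze \cite{Kh}. Kutoyants \cite{Kut15} did this with the maximum likelihood estimator (MLE), and Ben Abdeddaiem \cite{BA} with the MDE for $d=p=1$. The second transformation is much heavier, and \cite{BA} reads this as a drawback of the MDE.

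These results say nothing about long records of a chaotic system. There the noise is amplified exponentially, and even the trajectory with the true parameter leaves the data at about the Lyapunov time $\lambda_1^{-1}\ln(1/\e)$. The MDE, however, selects whichever trajectory stays with the data. We ask for how long it can succeed, and what becomes of the test.

The irregularity of least squares criteria for chaotic models is well known, see Berliner \cite{Ber} and the survey \cite{MMP}. For observational noise of fixed size, McGoff and Nobel \cite{MN} proved consistency for families of zero entropy and showed that it can fail otherwise. Mar\`o and Bonanno \cite{MB} related linearized confidence regions to Lyapunov exponents. Closest in spirit to our results is the finding of Trevisan, D'Isidoro and Talagrand \cite{TDT}, based on linear arguments and simulations, that data assimilation has to control the unstable and neutral directions of the initial state. The approximation of a perturbed orbit by a true one is the subject of shadowing theory \cite{Ka,Bl,Ki,Ti}. Nusse and Yorke \cite{NY} allowed a change of parameter for interval maps. In our problem the initial point cannot be moved at all, and the $p$ parameters are the only controls. We know of no earlier theorem that determines the horizon in this situation.

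We assume that $S$ is smooth, that $x_0$ is drawn from an ergodic Sinai--Ruelle--Bowen (SRB) measure $\mu$, that the parameter is identifiable and that a generic rank condition holds. Uniform hyperbolicity is not required. Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents, $k$ the number of positive ones, and $L=\ln(1/\e)$.

The main result is that each fitted parameter removes one exponent. If $p<k$ and $T=cL$, then (Theorems \ref{T1} and \ref{T2})
\begin{align*}
&D_\e=\e^{\,1-c\lambda_{p+1}+o_P(1)}&&\text{if } c<1/\lambda_{p+1},\\
&\Pb(D_\e^2>\delta T)\to1\ \text{ for some }\delta>0&&\text{if } c>1/\lambda_{p+1}.
\end{align*}
In the first range, if $\lambda_{p+1}$ is simple, $D_\e^2$ divided by an explicit statistic converges to the $\chi_1^2$ law (Theorem \ref{T3}). So no transformation is needed to obtain an ADF test.

If $p\ge k$, then $D_\e=\e^{1+o_P(1)}$ for every $c$. If in addition $\mu$ is mixing and the zero exponent is simple, then $D_\e^2/T\to0$ and the MDE is consistent for any $T\to\infty$ for which the occupation measure of $X$ converges to $\mu$ (Theorem \ref{T4}). By contrast, the residuals of any estimator with error $o_P(\e)$ grow at the rate $\lambda_1$ (Section \ref{MLE}).

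The program is the following. We first replace $X$ by a true orbit whose starting point has a law contiguous to $\mu$. This makes Oseledets' theorem available along the data, and Theorems \ref{T1} and \ref{T3} follow from linear estimates. Theorem \ref{T2} must also exclude trajectories that leave the data and return. It is proved by counting, with the methods of Yomdin \cite{Yo} and Douady--Oesterl\'e \cite{DO}. Theorem \ref{T4} adapts Katok's shadowing \cite{Ka} and Bowen's specification \cite{Bo} to control by the parameter.

We do not study the computation of the global minimum, and we make no claim of optimal power.

\section{Minimum distance estimator}

The true value $\vt_0$ is an interior point of the compact set $\Theta$, and we take $\vt_0=0$ in the proofs. The MDE is any measurable minimizer. A dot denotes the derivative in $\vt$ and a prime the derivative in $x$.

\smallskip
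$\cR.$ {\it The function $S$ is infinitely differentiable on $\RR^p\times\RR^d$, and it and each of its derivatives are bounded. The flow of $S(\vt_0,\cdot)$ has an ergodic SRB measure $\mu$ with compact support. The observed value $x_0$ has law $\mu$ and is independent of $W$.}

\smallskip
$\cR_1.$ {\it For $\vt\in\Theta\setminus\{\vt_0\}$ and $u\ne0$, neither $S(\vt,\cdot)-S(\vt_0,\cdot)$ nor $\dot S(\vt_0,\cdot)u$ vanishes identically on $\supp\mu$.}

\smallskip
An invariant probability is SRB if $k\ge1$ and its conditional measures on the unstable manifolds $W^u(z)$ are absolutely continuous. An example with $k=1$ is the Lorenz attractor \cite{Tu,APPV}, the field being cut off far from it. Put
$$
\lambda=\lambda_{p+1}\ \text{ if }p<k,\qquad \lambda=0\ \text{ if }p\ge k.
$$

We treat the parameter as a constant coordinate. Write $\RR^{d+p}=\RR^d\oplus\cP$, where $\cP$ is the parameter space, and let $\pi$ be the projection on $\RR^d$. Let $\phi_t$ be the flow of the field $(S,0)$, so that $\phi_t(x_0+\vt)=x_t(\vt)+\vt$. Let $K\ge1$ be a Lipschitz constant of this field and $\Phi_t(z)=D\phi_t(z)$. The exponents of $\Phi_t$ are $\lambda_1,\dots,\lambda_d$ and $p$ zeros.

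We use three standard facts, valid for all $z$ in an invariant subset of $\supp\mu$ of full measure. Such points are called regular.

First (Oseledets, see \cite{BP}), there is a measurable invariant splitting $\RR^{d+p}=\bigoplus_\chi E_\chi(z)$, indexed by the distinct exponents. For every $\eta>0$ its projections satisfy
\begin{equation}\label{os}
\|\Phi_t\Pi_\chi\Phi_s^{-1}\|\le C_\eta(z)\,e^{\chi(t-s)+\eta(|t|+|s|)},\qquad s,t\in\RR.
\end{equation}
The notations $E_{\ge\chi}$, $\Pi_{>\chi}$, etc.\ refer to the corresponding sums, and $E^u=E_{>0}$, $\Pi^u=\Pi_{>0}$. For $\chi\neq0$ we have $E_\chi\subset\RR^d$.

Second \cite{Ru,BP}, there is a $C^2$ map $G_z$, measurable in $z$, from a ball around $0$ in $E^u(z)$ onto a neighbourhood of $z$ in $W^u(z)$, such that for $t\ge0$
\begin{equation}\label{um}
\begin{split}
|G_z(v)-z-v|&\le C(z)|v|^2,\\
|\phi_{-t}G_z(v)-\phi_{-t}z|&\le C(z)e^{-\lambda_kt/2}|v|.
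\end{split}
\end{equation}
Outside this ball we put $G_z(v)=z$.

Third \cite[Section 6.1]{LY}, there is a measurable partition whose atom at $z$ is a neighbourhood of $z$ in $W^u(z)$, and whose conditional measures $\mu_z$ have positive continuous densities with respect to the volume of $W^u(z)$.

The last condition says that the parameter acts on the unstable directions.

\smallskip
$\cR_2.$ {\it For every positive exponent $\chi$ and $\mu$-almost all $z$, the restriction of $\Pi_{\ge\chi}(z)$ to $\cP$ has rank $\min(p,\dim E_{\ge\chi})$.}

\smallskip
By variation of constants and \eqref{os}, this restriction is
\begin{equation}\label{mel}
M_\chi(z)=\int_0^\infty\Pi_{\ge\chi}\Phi_t^{-1}\dot S(\vt_0,\phi_tz)\,\dd t .
\end{equation}

\noindent\textbf{Remark.} Condition $\cR_2$ is generic in the following sense. Replace $S$ by $S(\vt,x+B(\vt-\vt_0))$, where $B$ is a $d\times p$ matrix. The true flow is unchanged, and $M_\chi$ becomes $M_\chi+\Pi_{\ge\chi}B$. For fixed $z$ this has maximal rank for almost all $B$. By Fubini's theorem, $\cR_2$ holds for almost all $B$. It fails, for instance, if $\vt$ only rescales time. We have not verified it for the usual parameters of the Lorenz system.

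\section{Basic approximation}

A random point $y=y_\e$ is called \emph{typical} if $\mu(B_\e)\to0$ implies $\Pb(y\in B_\e)\to0$. For a typical $y$ we have the following properties.
\begin{itemize}
\item $f(y)=O_P(1)$ for every measurable $f$ that is finite $\mu$-a.e., and $f_\e(y)=o_P(1)$ if $f_\e\to0$ in $\mu$-measure.
\item $\phi_{t_\e}y$ is typical for any deterministic times $t_\e$.
\item If $y-x_0=o_P(1)$, then $f(y)-f(x_0)=o_P(1)$, by Lusin's theorem.
\end{itemize}

The letter $H$ denotes random variables such that $\Pb(H>\e^{-\gamma})\to0$ for every $\gamma>0$. They may change from line to line, but do not depend on the times or the solutions being estimated. Inequalities between random quantities are meant on events of probability tending to one. By \eqref{os}, at a typical point
\begin{equation}\label{osH}
\|\Phi_t\Pi_\chi\Phi_s^{-1}\|\le He^{\chi(t-s)},\qquad 0\le s,t\le CL.
\end{equation}

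\begin{Lem}\label{L1}
Assume $\cR$. Let $y$ be typical and let $\xi\in E^u(y)$ be $O_P(1)$, with a conditional density given $y$ bounded by a constant. Then $G_y(\e\xi)$ is typical.
\end{Lem}

\begin{pf}
Let $B^u(z,s)$ be a ball in $W^u(z)$. There are sets $Z_n$ with $\mu(Z_n)\to1$ such that, for $z\in Z_n$, $s\le1/n$ and every Borel set $B$,
$$
\mathrm{Leb}\{|v|\le s:G_z(v)\in B\}\le n\,\mu_z(B\cap B^u(z,2s)),\quad \mu_z(B^u(z,4s))\le ns^k .
$$
The measure $\mu(\dd z)\mu_z(\dd w)$ is symmetric. Hence
$$
\int_{Z_n}\mu_z(B\cap B^u(z,2s))\,\mu(\dd z)=\int_B\mu_w(Z_n\cap B^u(w,2s))\,\mu(\dd w)\le ns^k\mu(B).
$$
Let $\mu(B_\e)\to0$ and fix $R$. By these bounds, the uniformly bounded functions $f_\e(z)=\e^{-k}\mathrm{Leb}\{|v|\le R\e:G_z(v)\in B_\e\}$ tend to zero in $\mu$-measure. So $\Ex f_\e(y)\to0$. It remains to let $R\to\infty$ in
$$
\Pb(G_y(\e\xi)\in B_\e)\le\Pb(|\xi|>R)+C\,\Ex f_\e(y)+o(1).
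$$
\end{pf}

Introduce the vector
$$
\zeta=\int_0^\infty\Pi^u(x_0)\Phi_t(x_0)^{-1}\dd W_t .
$$
Given $x_0$, it is Gaussian in $E^u(x_0)$. It is nondegenerate. Indeed, for a unit vector $v\in E^u$ we have $\langle v,\Pi^u\Phi_t^{-1}(\Phi_tv)\rangle=1$, so the interval $[0,1]$ alone contributes at least $e^{-2K}$ to the variance of $\langle v,\zeta\rangle$.

\begin{Lem}\label{L2}
Assume $\cR$ and let $T=cL$, $c>0$. There is a typical point $y$ such that
$$
\sup_{t\le T}|X_t-\phi_ty|\le H\e,\qquad y=x_0+\e\zeta+o_P(\e).
$$
\end{Lem}

\begin{pf}
Put $N=L/(20K)$, so that $e^{2KN}=\e^{-1/10}$. Suppose that the initial value and the integrated forcing of an orbit are perturbed by at most $H\e$. By Gronwall's inequality, on $[0,2N]$ the deviation is at most $H\e^{0.9}$, and the error of its linear approximation is at most $H\e^{1.7}$.

We construct typical points $y_j$, measurable with respect to the past of time $jN$, such that $b_j=X_{jN}-y_j$ satisfies
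\begin{equation}\label{ind}
|b_j|\le H\e,\qquad \Pi^u(y_j)b_j=o_P(\e).
\end{equation}
Start with $y_0=x_0$. Given $y_j$, evaluate $\Phi$ and $\Pi^u$ at $y_j$ and put
$$
\xi_j=\e^{-1}\Pi^ub_j+\int_0^N\Pi^u\Phi_s^{-1}\dd W_{jN+s},\quad \tilde y_j=G_{y_j}(\e\xi_j),\quad y_{j+1}=\phi_N\tilde y_j .
$$
Given the past, $\xi_j$ is Gaussian with covariance at least $e^{-2K}I$ on $E^u$. It is $O_P(1)$ by \eqref{os} and \eqref{ind}. So $y_{j+1}$ is typical by Lemma \ref{L1}.

Let $\tilde X_t=X_{jN+t}$ for $t\le N$, and continue it without noise up to $t=2N$. Linearizing $\tilde X_t$ and $\phi_t\tilde y_j$ along the orbit of $y_j$, we obtain
\begin{align*}
\tilde X_t-\phi_t\tilde y_j&=\Phi_t(I-\Pi^u)b_j+\e\int_0^{t\wedge N}\Phi_t(I-\Pi^u)\Phi_s^{-1}\dd W_{jN+s}\\
&\quad-\e\int_{t\wedge N}^N\Phi_t\Pi^u\Phi_s^{-1}\dd W_{jN+s}+O(H\e^{1.7}).
\end{align*}
By \eqref{osH}, the kernels and their derivatives in $s$ are bounded by $H$. Integration by parts gives $|\tilde X_t-\phi_t\tilde y_j|\le H\e$ on $[0,2N]$. At $t=N$ this says $|b_{j+1}|\le H\e$. At $t=2N$, after linearization along the orbit of $y_{j+1}$, it says $|\Phi_N(y_{j+1})b_{j+1}|\le H\e$. Therefore $|\Pi^u(y_{j+1})b_{j+1}|\le H\e e^{-\lambda_kN}$, and \eqref{ind} holds for $j+1$.

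Put $z_j=\phi_{-jN}y_j$. We have shown that $|X_t-\phi_tz_{j+1}|\le H\e$ on $[jN,(j+1)N]$. By \eqref{um},
$$
|\phi_tz_{j+1}-\phi_tz_j|\le H\e\,e^{-\lambda_k(jN-t)/2},\qquad 0\le t\le jN,
$$
and $z_1=x_0+\e\zeta+o_P(\e)$. Hence $y=z_J$ with $J=\lceil20Kc\rceil$ has the required properties.
\end{pf}

By the ergodic theorem, Lemma \ref{L2} implies the following condition when $T=cL$.

\smallskip
$\cR_3.$ {\it We have $T=T_\e\to\infty$, and $T^{-1}\int_0^Tf(X_t)\,\dd t\to\int f\,\dd\mu$ in probability for every continuous $f$ of at most quadratic growth.}

\smallskip
When $T=cL$, the letter $y$ will denote the point of Lemma \ref{L2}, and
$$
v^\vt_t=\phi_t(x_0+\vt)-\phi_ty .
$$

\begin{Lem}\label{L3}
Assume $\cR$ and $\cR_1$.

{\rm(a)} Under $\cR_3$, for every $\rho>0$ there is $\delta>0$ such that $\Pb(D_\e^2\le\delta T,\ |\md|>\rho)\to0$.

{\rm(b)} If $T=cL$, then uniformly in $\vt\in\Theta$
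$$
|\vt|\le O_P(1)\,(\|X-x(\vt)\|+\e),\qquad\sup_{t\le T}|v_t^\vt|\le H\,(\|X-x(\vt)\|+\e).
$$
\end{Lem}

\begin{pf}
(a) The function $f(\vt,x)=\int_0^1|\pi\phi_s(x+\vt)-\phi_sx|^2\dd s$ is bounded and Lipschitz. By $\cR_1$, $\int f(\vt,\cdot)\,\dd\mu>0$ for $\vt\ne0$. With $r=X-x(\vt)$ and $s\le1$ we have
$$
|\pi\phi_s(X_t+\vt)-\phi_sX_t|\le C|r_t|+|r_{t+s}|+C\e\sup_{u\le1}|W_{t+u}-W_t|.
$$
Thus $T^{-1}\int_0^{T-1}f(\vt,X_t)\,\dd t\le C\|r\|^2/T+O_P(\e^2)$. The left side converges to $\int f(\vt,\cdot)\,\dd\mu$ uniformly in $\vt$, which gives (a).

(b) The forward orbit of $x_0$ is a.s.\ dense in $\supp\mu$. By $\cR_1$, neither $x(\vt)-x(0)$ nor $\dot x(0)u$ vanishes identically on $[0,\infty)$ when $\vt,u\neq0$. By compactness there are finite $\tau(x_0)$ and $C(x_0)$ such that $|\vt|\le C\|x(\vt)-x(0)\|_{L^2[0,\tau]}$ on $\Theta$. Since $\|X-x(0)\|_{L^2[0,\tau]}=O_P(\e)$, the first bound follows. Next, $|\dd v^\vt/\dd t|\le K|v^\vt|$, so
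$$
\sup_{t\le T}|v_t^\vt|\le C\|v^\vt\|\le C\big(\|X-x(\vt)\|+H\e+\sqrt T|\vt|\big).
$$
\end{pf}

Let $A_t$ be the Jacobian matrix of the field $(S,0)$ at $\phi_ty$. Unless another point is indicated, $\Phi_t$ and the projections are now evaluated at $y$. For $\chi\ge0$ put $\|v\|_\chi=\sup_{t\le T}e^{-\chi t}|v_t|$ and $\Pi=\Pi_{>\chi}$. Every solution of
\begin{equation}\label{lin}
\dd v_t/\dd t=A_tv_t+q_t
\end{equation}
has the representation
\begin{equation}\label{rep}
v_t=\Phi_t(I-\Pi)v_0+\Phi_t\Pi\Phi_T^{-1}v_T+\cG q(t),
\end{equation}
where
$$
\cG q(t)=\int_0^t\Phi_t(I-\Pi)\Phi_s^{-1}q_s\,\dd s-\int_t^T\Phi_t\Pi\Phi_s^{-1}q_s\,\dd s .
$$
By \eqref{osH}, $\|\cG q\|_\chi\le H\|q\|_\chi$.

\begin{Lem}\label{L4}
Assume $\cR$, let $T=cL$, and fix $\gamma>0$, $\chi\ge0$. All solutions of \eqref{lin} with $|q_t|\le\e^\gamma|v_t|$ satisfy
$$
\|v\|_\chi\le H\big(|v_0|+e^{-\chi T}|v_T|\big),\qquad |\Pi_{\ge\chi}v_0|\le H\big(e^{-\chi T}|v_T|+\e^\gamma|v_0|\big).
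$$
\end{Lem}

\begin{pf}
The first bound follows from \eqref{rep}, because $\|\cG q\|_\chi\le H\e^\gamma\|v\|_\chi\le\|v\|_\chi/2$. The second follows from the first and the equality
$$
\Pi_{\ge\chi}v_0=\Pi_{\ge\chi}\Phi_T^{-1}v_T-\int_0^T\Pi_{\ge\chi}\Phi_s^{-1}q_s\,\dd s .
$$
\end{pf}

\section{Horizon of fit}

The next two theorems form the main result.

\begin{theorem}\label{T1}
Suppose that $\cR$, $\cR_1$, $\cR_2$ hold and that $T=c\ln(1/\e)$, where $c>0$ and $c\lambda<1$. Then
$$
\frac{\ln D_\e}{\ln\e}\longrightarrow1-c\lambda\quad\text{in probability}.
$$
If moreover $p\le k$ and $\lambda_p>\lambda$, then, in probability,
\begin{equation}\label{mde}
\frac{\md-\vt_0}{\e}\longrightarrow M_{\lambda_p}(x_0)^{-1}\int_0^\infty\Pi_{\ge\lambda_p}(x_0)\Phi_t(x_0)^{-1}\dd W_t .
\end{equation}
\end{theorem}

\begin{pf}
Put $\gamma=(1-c\lambda)/2$. The function $v^\vt$ solves \eqref{lin} with $q=Q(v^\vt)$, where $Q$ is the Taylor remainder of the field. We have $Q(0)=0$ and, at each time, $|Q(v)-Q(\tilde v)|\le C(|v|+|\tilde v|)|v-\tilde v|$.

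\step1 \emph{Upper bound.} Take $\chi=\lambda$ in \eqref{rep} and put $b=x_0-y$. The rank of $\Pi=\Pi_{>\lambda}$ is at most $p$. By $\cR_2$, $\Pi$ has a right inverse $R:E_{>\lambda}\to\cP$ of norm $O_P(1)$. On continuous functions consider the map
\begin{equation}\label{fix}
v\longmapsto\Phi\,(I-\Pi)(b+\vt(v))+\cG Q(v),\qquad\vt(v)=R\big(\cG Q(v)(0)-\Pi b\big).
\end{equation}
On the ball $\|v\|_\lambda\le\e^{1-\gamma}$ we have $\sup|v_t|\le\e^\gamma$, so the map has Lipschitz constant at most $H\e^\gamma$ there. Its value at $0$ has norm at most $H\e$. Hence it has a fixed point with $\|v\|_\lambda\le H\e$.

Since $\Pi(b+\vt(v))=\cG Q(v)(0)$, the fixed point starts at $v_0=b+\vt(v)$. It therefore equals $v^\vt$ for $\vt=\vt(v)$, and $\vt\in\Theta$ because $|\vt|\le H\e$. By Lemma \ref{L2},
$$
D_\e\le H\e e^{\lambda T}=H\e^{2\gamma}.
$$

\step2 \emph{Lower bound.} Let now $v=v^{\md}$. By Lemma \ref{L3}(b), $\sup|v_t|\le H\e^{2\gamma}$, so Lemma \ref{L4} applies to $v$. Recall that
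$$
v_0=\md-\e\zeta+o_P(\e),\qquad\Pi_\chi(y)=\Pi_\chi(x_0)+o_P(1).
$$

Suppose that $\lambda>0$. Then $\dim E_{\ge\lambda}>p$. By $\cR_2$ and the nondegeneracy of $\zeta$, the map $(u,s)\mapsto\Pi_{\ge\lambda}(x_0)(u-s\zeta)$ is a.s.\ injective on $\cP\times\RR$. Consequently
$$
|\md|+\e\le H|\Pi_{\ge\lambda}v_0|\le He^{-\lambda T}|v_T|+H\e^\gamma(|\md|+\e).
$$
Thus $\e e^{\lambda T}\le H|v_T|\le H(D_\e+\e)$, which is the required bound.

Suppose that $\lambda=0$. We have
$$
\e W_t=X_t-x_t(\md)-\int_0^t\big[S(0,X_s)-S(\md,x_s(\md))\big]\dd s .
$$
On the event $D_\e\le\e/L$, Lemma \ref{L3}(b) gives $\md=O_P(\e)$. Then $W$ lies within $1/L$, in $L^2[0,1]$, of a function whose first order Sobolev norm is $O_P(1)$. Sobolev balls are compact in $L^2[0,1]$ and a.s.\ do not contain $W$. So $\Pb(D_\e\le\e/L)\to0$.

\step3 \emph{The estimator.} Lemma \ref{L4} with $\chi=\lambda_p>\lambda$ gives
$$
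|\Pi_{\ge\lambda_p}v_0|\le H\e e^{-(\lambda_p-\lambda)T}+H\e^\gamma|v_0|.
$$
Hence $M_{\lambda_p}(x_0)\md-\e\Pi_{\ge\lambda_p}(x_0)\zeta=o_P(1)(\e+|\md|)$. Here $\dim E_{\ge\lambda_p}=p$, so $M_{\lambda_p}(x_0)$ is invertible and \eqref{mde} follows. We note for later use that Lemma \ref{L4} now also gives
\begin{equation}\label{vstar}
\|v^{\md}\|_\lambda\le H\e .
\end{equation}
\end{pf}

Beyond the threshold no member of the family fits the data, even on average.

\begin{theorem}\label{T2}
Suppose that $\cR$ and $\cR_1$ hold, that $p<k$, and that $T=c\ln(1/\e)$ with $c\lambda_{p+1}>1$. Then there is $\delta>0$ such that
$$
\Pb\left(\min_{\vt\in\Theta}\frac1T\int_0^T|X_t-x_t(\vt)|^2\dd t>\delta\right)\longrightarrow1 .
$$
\end{theorem}

We use Yomdin's reparametrization lemma \cite{Yo,Gr} in the following form. \emph{Let $g:[0,1]^q\to\RR^m$ have derivatives of orders $1,\dots,r$ bounded by $M\ge1$, and let $B$ be a unit ball. Then $g^{-1}(B)$ is covered by the images of at most $C(r,q,m)M^{q/r}$ maps $\psi:[0,1]^q\to[0,1]^q$ such that the derivatives of orders $1,\dots,r$ of $\psi$ and of $g\circ\psi$ are bounded by $1$.}

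\medskip
\begin{pf}
Put $\Lambda_j=\lambda_1+\dots+\lambda_j$, $\beta=\Lambda_p-p\lambda$ and $T_1=L/\lambda<T$. Fix $\eta\in(0,1)$. We shall choose, in this order, a large integer $r$, a large step $h\ge1$, and small $\rho$, $\kappa$, $\delta$. Constants $C$ in exponents do not depend on $\eta$ or on these choices. Let
$$
F=\phi_h,\qquad n_1=\lfloor T_1/h\rfloor,\qquad n=\lfloor T/h\rfloor-1 .
$$
A \emph{word} is a finite sequence of points $w_i$. A sequence $z_i$ \emph{follows} the word if $|z_i-w_i|>5\rho$ for at most $\kappa n$ indices.

\step1 \emph{The part of a cube that follows one word.} Let $F_1,\dots,F_N$, $N\le n$, be either copies of $F$, or solution maps of \eqref{sde} over intervals of length $h$ for a fixed path of $W$. In both cases $\|DF_i\|\le e^{Kh}$, and the higher derivatives have deterministic bounds. Let $\sigma$ be an affine isometric embedding of $[0,1]^q$, $q\le p+1$. We claim the following.

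(A) \emph{For each word, the set of $u$ such that $(F_i\circ\dots\circ F_1\circ\sigma(u))_{i\le N}$ follows it is covered by the images of at most $e^{C\eta T}$ Lipschitz maps $\psi$ of $[0,1]^q$ into itself, for which $F_N\circ\dots\circ F_1\circ\sigma\circ\psi$ is $1$-Lipschitz.}

Call a map of the cube a chart if its derivatives of orders $1,\dots,r$ are at most $5\rho$. First cut $\sigma$ into a bounded number of charts. If $\rho$ is small and $\tau$ is a chart, these derivatives of $(5\rho)^{-1}F_i\circ\tau$ are at most $2e^{Kh}$. By Yomdin's lemma, the part of $F_i\circ\tau$ lying in a given ball of radius $5\rho$ is reparametrized by at most $C(r,q,m)(2e^{Kh})^{q/r}$ charts. This number is at most $e^{\eta h}$ if $r$ and then $h$ are large.

At an exceptional index we first cover the whole image by $C_h$ such balls. Iterating, and summing over the possible exceptional sets, we obtain at most
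$$
C_\rho\,e^{\eta hn}\,C_h^{\kappa n}\sum_{j\le\kappa n}\binom nj
$$
maps. For small $\kappa$ this proves (A).

\step2 \emph{The words issued from a small ball.} Let $s_j(z)$ be the singular values of $DF(z)$, and put
$$
f(z)=C_0+\sum_j\ln^+\big(e^{-\lambda h}s_j(z)\big),\qquad z\in\RR^{d+p}.
$$
This function is bounded and Lipschitz. For $s\le\rho$ and $\rho$ small, the image under $F$ of the ball $B(z,s)$ lies in a box with half-sides $(s_j(z)+1)s$. So it is covered by at most $e^{f(z)}$ balls of radius $se^{\lambda h}$, where $C_0$ depends only on $d+p$. This gives the following.

(B) \emph{Let a ball of radius $\rho e^{-\lambda hN}$, $N\le n$, and a number $G$ be given. There are at most $e^{G+\eta T}$ words such that, for each $z$ in the ball with $\sum_{i<N}f(F^iz)\le G$, one of them satisfies $|F^iz-w_i|\le\rho$ for all $i\le N$.}

Indeed, iterating the covering produces a tree of balls. The centres $w_i$ along its branches satisfy
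$$
\sum_{\text{branches}}\exp\Big(-\sum_{i<N}f(w_i)\Big)\le1 .
$$
For small $\rho$, a branch that contains the orbit of such a point $z$ has $\sum f(w_i)\le G+\eta T$. This proves (B).

By Oseledets' theorem, $h^{-1}\int f\,\dd\mu\to\sum_j(\lambda_j-\lambda)^+=\beta$ as $h\to\infty$. The map $\phi_h$ is ergodic for all but countably many $h$. Since $y$ is typical, we can choose $h$ so that, with probability tending to one,
\begin{equation}\label{birk}
\sum_{i<n_1}f(F^iy)\le\beta T_1+C\eta T,\quad\sum_{n_1\le i<n}f(F^iy)\le\beta(T-T_1)+C\eta T .
\end{equation}

\step3 \emph{The words that can be fitted.} Suppose that $D_\e^2\le\delta T$, and put $z_i=F^i(x_0+\md)$. For small $\delta$, Lemma \ref{L3}(a) gives $|\md|\le\rho$. The function $S$ is bounded and $\e\sup_{t\le T}|W_t|\to0$. So a deviation $|X_{ih}-x_{ih}(\md)|>\rho$ stays above $\rho/2$ during a time of order $\rho$. For small $\delta$ this can happen for at most $\kappa n$ indices $i\le n$. For the other indices,
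\begin{equation}\label{near}
|z_i-X_{ih}|\le2\rho,\qquad|z_i-F^iy|\le3\rho .
\end{equation}

We now build a list of words that depends only on $x_0$. Since $|y-x_0|\le\e^{1-\eta}$, the point $y$ lies in one of $e^{C\eta T}$ balls of radius $\rho e^{-\lambda hn_1}\ge\rho\e$. By (B) and \eqref{birk}, $(F^iy)_{i\le n_1}$ is within $\rho$ of one of $e^{\beta T_1+C\eta T}$ words. By \eqref{near}, $(z_i)_{i\le n_1}$ follows the same word.

For each of these words apply (A), with $q=p$, to finitely many cubes covering $x_0+\Theta$. Then $z_{n_1}$ lies in one of $e^{C\eta T}$ $1$-Lipschitz images of $[0,1]^p$. Hence it lies in one of $e^{p\lambda(T-T_1)+C\eta T}$ balls of radius $\rho e^{-\lambda h(n-n_1)}$.

For small $\rho$ and $\kappa$, \eqref{near} shows that the second bound in \eqref{birk} also holds for the $z_i$. So by (B) each of these balls yields $e^{\beta(T-T_1)+C\eta T}$ continuations of the word, and one of the continuations is within $\rho$ of $(z_i)_{n_1<i\le n}$.

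Project the words on $\RR^d$. Outside an event of vanishing probability, $D_\e^2\le\delta T$ implies that $(X_{ih})_{i\le n}$ follows a word from a list of size at most
\begin{equation}\label{count}
e^{\beta T+p\lambda(T-T_1)+C\eta T}=e^{\Lambda_pT-pL+C\eta T}.
\end{equation}

\step4 \emph{The probability of one word.} The variational equation $\dd v/\dd t=S'(0,X_t)v$ has the form \eqref{lin} with $|q_t|\le H\e|v_t|$. For a positive exponent $\chi$ and $v_0\in E_{\ge\chi}$, Lemma \ref{L4} gives $|v_T|\ge e^{\chi T}|v_0|/H$. By the minimax principle, the $j$-th singular value of $v_0\mapsto v_T$ is at least $e^{\lambda_jT}/H$ for $j\le k$.

Let $\Xi$ be the solution map $X_h\mapsto X_{nh}$. Removing two time intervals of bounded length changes singular values by bounded factors. Hence, with probability tending to one:
\begin{itemize}
\item[(i)] $|X_h-\phi_hx_0|\le\e^{1-\eta}$;
\item[(ii)] on some coordinate plane of dimension $p+1$, the Jacobian of $D\Xi(X_h)$ is at least $e^{\Lambda_{p+1}T-\eta T}$.
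\end{itemize}

Fix $x_0$, the increments of $W$ after time $h$, and a word. Consider the values of $X_h$ for which the word is followed, (i) holds, and (ii) holds with a given plane. Apply (A), with $q=p+1$, to each slice parallel to this plane. A $1$-Lipschitz map has Jacobian at most $1$. So by the area formula these values have measure at most $e^{-\Lambda_{p+1}T+C\eta T}$ in each slice. By Fubini's theorem their volume is at most $\e^{d-p-1}e^{-\Lambda_{p+1}T+C\eta T}$.

The conditional density of $X_h$ is at most $C\e^{-d}$. To see this, let $s=1/(4K)$, and fix also $W$ on $[0,h-s]$ and its bridge on $[h-s,h]$. Then $X_h/\e$ is a function of the Gaussian vector $W_h-W_{h-s}$, and its derivative is within $e^{Ks}-1<1/2$ of the identity.

Thus the probability, given $x_0$, of following the word while (i) and (ii) hold is at most $e^{(p+1)L-\Lambda_{p+1}T+C\eta T}$. Multiplying by \eqref{count}, we obtain
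$$
\Pb(D_\e^2\le\delta T)\le e^{L-\lambda T+C\eta T}+o(1).
$$
Since $c\lambda>1$, this tends to zero for small $\eta$.
\end{pf}

\section{Test}

Let $\tilde W$ be an auxiliary Wiener process, independent of the data, and let $\tilde\Ex$ be the expectation over $\tilde W$ alone. Define
$$
\dd x_t^{(1)}(\vt)=S'(\vt,x_t(\vt))\,x_t^{(1)}(\vt)\,\dd t+\dd\tilde W_t,\qquad x_0^{(1)}(\vt)=0,
$$
and
$$
\Sigma_T(\vt)^2=\tilde\Ex\min_{u\in\RR^p}\|x^{(1)}(\vt)-\dot x(\vt)u\|^2,\qquad\Delta_\e=\frac{D_\e^2}{\e^2\,\Sigma_T(\md)^2}.
$$
The normalization involves only linear equations along the fitted trajectory. For fixed $T$ the limit of $\Delta_\e$ is a weighted sum of $\chi_1^2$ variables, with weights that depend on the model. On a logarithmic horizon a single term survives.

\begin{theorem}\label{T3}
Suppose that $\cR$, $\cR_1$, $\cR_2$ hold, that the exponent $\lambda_{p+1}$ is positive and simple, and that $T=c\ln(1/\e)$ with $0<c<1/\lambda_{p+1}$. Then $\Delta_\e\Longrightarrow\chi_1^2$. Hence the test
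$$
\hat\psi_\e=\mathbf 1_{\{\Delta_\e>c_\alpha\}},\qquad\Pb(\chi_1^2>c_\alpha)=\alpha,
$$
is ADF and has asymptotic size $\alpha$.
\end{theorem}

\begin{pf}
Let $\mathbf e(z)$ be a measurable unit vector spanning $E_\lambda(z)$. By $\cR_2$,
$$
\RR^{d+p}=\cP\oplus\RR\mathbf e\oplus E_{<\lambda}.
$$
Let $a=a_z$ be the linear form with $a(\mathbf e)=1$ that vanishes on $\cP\oplus E_{<\lambda}$. At the point $y$ put $\Pi=\Pi_{>\lambda}$ and
$$
\Psi=\min_{w\in E_{>\lambda}}\|\Phi(\mathbf e+w)\|.
$$
Every function $Y_t=\Phi_tY_0$ satisfies $|Y_T|\le C\|Y\|$. Since $\mathbf e=\Pi_\lambda\Phi_T^{-1}\Phi_T(\mathbf e+w)$, we get $e^{\lambda T}\le H\Psi$.

Let $A_t^*$ be the Jacobian matrix of the field at $\phi_t(x_0+\md)$. Let $\lambda^-\ge0$ be the largest exponent of $\Phi$ below $\lambda$. By \eqref{vstar} there is $\gamma>0$ such that $\e^\gamma$ exceeds each of
$$
\sup_t|v_t^{\md}|,\qquad\sup_t\|A_t^*-A_t\|,\qquad e^{-(\lambda_p-\lambda)T},\qquad e^{-(\lambda-\lambda^-)T}.
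$$

\step1 \emph{A linear least squares problem.} For a vector $b$ and a continuous function $q$, let $m(b,q)$ be the minimum of $\|\pi v\|$ over the solutions of
$$
\dd v/\dd t=A^*v+q,\qquad v_0\in b+\cP .
$$
We show that
\begin{equation}\label{ls}
\big|m(b,q)-\Psi|a(b)|\big|\le H\Psi\big(\e^\gamma|b|+\|q\|_\lambda\big).
\end{equation}

Such a solution satisfies \eqref{lin} with forcing $\tilde q=(A^*-A)v+q$. Put $w=\Pi\Phi_T^{-1}v_T$ and $\nu=\|\Phi w\|_\lambda$. By \eqref{osH}, $|w|\le H\e^\gamma\nu$. By \eqref{rep}, $\Pi v_0=w+\cG\tilde q(0)$. By $\cR_2$, $|v_0|\le H(|b|+|\Pi v_0|)$. Inserting these bounds in \eqref{rep} and absorbing the term $H\e^\gamma\|v\|_\lambda$, we get
\begin{equation}\label{apr}
\|v\|_\lambda\le H(|b|+\nu+\|q\|_\lambda).
\end{equation}

Let $r=\e^\gamma(|b|+\nu)+\|q\|_\lambda$. Then $\|\tilde q\|_\lambda+|\Pi v_0|\le Hr$ and $|\Phi_t\Pi_{<\lambda}v_0|\le He^{\lambda T}r$. Since $a(v_0)=a(b)$, we also have $\Pi_\lambda v_0=(a(b)-a(\Pi v_0))\mathbf e$. So \eqref{rep} shows that $Y=\Phi(a(b)\mathbf e+w)$ satisfies $\|\pi v-Y\|\le He^{\lambda T}r$.

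Further, $\Phi_tw=\Phi_t\Pi\Phi_T^{-1}Y_T$, whence $\nu\le He^{-\lambda T}\|Y\|$. Therefore
$$
\|\pi v-Y\|\le H\e^\gamma\|Y\|+H\Psi\big(\e^\gamma|b|+\|q\|_\lambda\big).
$$
The affine map $v_0\mapsto w$ is injective, by \eqref{apr} with $b=0$ and $q=0$. It acts between spaces of dimension $p$, so $w$ ranges over all of $E_{>\lambda}$. As $\min_w\|Y\|=\Psi|a(b)|$, we obtain \eqref{ls}.

\step2 \emph{The numerator.} Let $V=\{\dot x(\md)u:u\in\RR^p\}$. The MDE is an interior minimum, so $X-x(\md)$ is orthogonal to $V$. Thus $D_\e=\dist(X-x(\md),V)$.

The function $v=-v^{\md}$ solves $\dd v/\dd t=A^*v+q$ with $|q|\le C|v|^2$. By \eqref{vstar}, $\|q\|_\lambda\le H\e^{1+\gamma}$. Moreover $\dist(\pi v,V)=m(y-x_0,q)$, and this differs from $D_\e$ by at most $H\e$. By \eqref{ls} and Lemma \ref{L2},
$$
D_\e/(\e\Psi)=|a_{x_0}(\zeta)|+o_P(1).
$$

\step3 \emph{The denominator.} Put
$$
Z_t=\int_0^t\Phi_t(I-\Pi^u)\Phi_s^{-1}\dd\tilde W_s-\int_t^T\Phi_t\Pi^u\Phi_s^{-1}\dd\tilde W_s .
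$$
Then $\dd Z=AZ\,\dd t+\dd\tilde W$. Integration by parts gives $|Z_t|\le H\sup|\tilde W|$, where $H$ does not depend on $\tilde W$. The function $v=x^{(1)}(\md)-Z$ solves $\dd v/\dd t=A^*v+(A^*-A)Z$ with $v_0=-Z_0$. By \eqref{ls},
$$
\big|\dist(x^{(1)}(\md),V)-\Psi|a(Z_0)|\big|\le H\Psi\e^\gamma\sup_{t\le T}|\tilde W_t| .
$$
Take quadratic means over $\tilde W$. Since $a\Pi^u=a$, we obtain $\Sigma_T(\md)/\Psi=s_T(y)+o_P(1)$, where
$$
s_T(z)^2=\int_0^T\big|a_z\Phi_t(z)^{-1}\big|^2\dd t
$$
and the linear form is restricted to $\RR^d$. We have $s_T\to s_\infty\in(0,\infty)$ $\mu$-a.e. As $y$ is typical and tends to $x_0$, $s_T(y)=s_\infty(x_0)+o_P(1)$.

Thus $\Delta_\e\to a_{x_0}(\zeta)^2/s_\infty(x_0)^2$ in probability. Given $x_0$, the variable $a_{x_0}(\zeta)$ is $\mathcal N(0,s_\infty(x_0)^2)$, and the theorem is proved.
\end{pf}

\noindent\textbf{Remark.} By Theorem \ref{T1}, the asymptotic size does not change if we also reject when $D_\e>1/L$. The test is then consistent against any fixed Lipschitz trend whose trajectory from $x_0$ a.s.\ differs from all the $x(\vt)$. Indeed, by compactness of $\Theta$, this trajectory is at a positive distance from the family on some finite interval.

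\section{Arbitrary horizons}

When $p\ge k$, Theorem \ref{T1} holds for every $c$. We now remove the restriction to logarithmic times. For such horizons $\cR_3$ is an assumption. It is a finite time form of stochastic stability \cite{Ki}, and it excludes, for example, that the noise carries the process to another attractor for a positive fraction of the time.

\begin{theorem}\label{T4}
Suppose that $\cR$, $\cR_1$, $\cR_2$, $\cR_3$ hold, that $p\ge k$, that $\mu$ is mixing and that exactly one of $\lambda_1,\dots,\lambda_d$ is zero. Then $D_\e^2/T\to0$ and $\md\to\vt_0$ in probability.
\end{theorem}

The proof rests on a deterministic statement: the parameter can steer the trajectory through any prescribed sequence of pieces of good orbits.

\begin{Lem}\label{L5}
Under the conditions of Theorem \ref{T4}, for every $\gamma>0$ there are a set $\Gamma$ with $\mu(\Gamma)>1-\gamma$ and a number $m\ge1$ with the following property. For every $N\ge1$ and almost every $x_0$ there is $t_*<\infty$ such that, whenever
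$$
0\le t_1-t_*\le N+m+1,\quad t_{j+1}=t_j+N+m+1,\quad w_1,\dots,w_J\in\Gamma\cap\phi_{-N}\Gamma,
$$
some $\vt\in\Theta$ satisfies
$$
|x_{t_j+t}(\vt)-\phi_tw_j|\le\gamma,\qquad0\le t\le N,\quad 1\le j\le J .
$$
Moreover $\dist(x_t(\vt),\supp\mu)\le C$ for $t\le t_J+N$, where $C$ depends only on the model.
\end{Lem}

\begin{pf}
Fix $a>0$ such that $|\lambda_j|>3a$ for all nonzero exponents. Constants $C$ depend only on $S$ and $a$.

\step1 \emph{Norms.} At a regular point $z$ write $v\in\RR^d$ as $v=v^u+\omega_z(v)S(0,z)+v^s$, with $v^u\in E^u$ and $v^s\in E^s=E_{<0}$. Evaluate $\Phi_t$ at $z$ and put
$$
[v]_z=\max\Big\{\sup_{t\le0}e^{-3at}|\Phi_tv^u|,\ \sup_{t\ge0}e^{3at}|\Phi_tv^s|,\ |\omega_z(v)|\Big\}.
$$
Then $|v|\le C[v]_z$. By \eqref{os}, the best constant $b(z)$ in $[v]_z\le b(z)|v|$ grows subexponentially along orbits. So $\ell(z)=\sup_te^{-a|t|/8}(1+b(\phi_tz))$ is finite, and $\ell(\phi_tz)\le e^{a|t|/8}\ell(z)$. For a small $r>0$, depending on $\gamma$, define
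$$
|v|_z=r^{-1}\ell(z)[v]_z,\qquad|\vt|_z=r^{-2}\ell(z)^2|\vt| .
$$
Let $h\in[1,2]$. In these norms $\Phi_h$ expands $E^u$ and contracts $E^s$ by a factor at least $e^{2.8a}$, while $|\vt|_z$ changes by a factor at most $e^{a/2}$.

The neutral direction is removed by a correction of time. The function
$$
R(v,\vt)=\pi\phi_{h-\omega_z(v)}(z+v+\vt)-\phi_hz-\Phi_h(v^u+v^s)
$$
vanishes at the origin together with its derivative in $v$. On the unit ball $|v|_z,|\vt|_z\le1$ its Euclidean increments are therefore at most $Cr^2\ell(z)^{-2}(|\Delta v|_z+|\Delta\vt|_z)$. So it is $Cr$-Lipschitz there for the norms at $z$ and $\phi_hz$.

By Lusin's theorem, choose a compact set of regular points, of measure greater than $1-\gamma$, on which the splitting and the norms are continuous. Divide it into finitely many cells of small diameter. Let $\Gamma$ be the union of the cells of positive measure. By mixing there is $m\ge1$ such that any two of these cells are joined by a piece of a regular orbit of any prescribed duration $\ge m$. Put $N_1=2(N+m+2)$.

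\step2 \emph{Chains.} A \emph{chain} consists of regular points $z_0=\phi_{s_0}x_0,z_1,\dots,z_n$ and durations $h_i\in[1,2]$. For each $i$ the points $\phi_{h_i}z_i$ and $z_{i+1}$ either coincide or lie in the same cell (a \emph{jump}). Given $\vt$, define
$$
v_i=x_{s_i}(\vt)-z_i,\qquad s_{i+1}=s_i+h_i-\omega_{z_i}(v_i).
$$
Write $|\cdot|_i$ for the norms at $z_i$. If the cells are small enough, then
\begin{equation}\label{rec}
v_{i+1}=B_iv_i+R_i(v_i,\vt),
\end{equation}
where $B_iv=(\Phi_{h_i}v^u)^u+(\Phi_{h_i}v^s)^s$, the outer components being taken at $z_{i+1}$. The map $B_i$ expands $E^u$ and contracts $E^s$ by a factor at least $e^{2.5a}$. The map $R_i$ is $Cr$-Lipschitz on the unit ball. We have $|R_i(0,0)|_{i+1}\le r$ at jumps and $R_i(0,0)=0$ otherwise. Also $|\vt|_{i+1}\le e^a|\vt|_i$.

We extend $R_i$ from the unit ball by radial retraction, which at most doubles its Lipschitz constant. For the moment we define the $v_i$ by the extended recursion.

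By $\cR_2$, $\Pi^u(x_0)$ maps some $k$-dimensional subspace $\cP_0\subset\cP$ onto $E^u(x_0)$. For $\vt\in\cP_0$,
$$
\dot x_t(0)\vt=\Phi_t\Pi^u\vt+\pi\Phi_t(I-\Pi^u)\vt,
$$
with operators evaluated at $x_0$. For large $t$, the first term is unstable and has length at least $e^{3at}|\vt|$, and the second has length at most $e^{at}|\vt|$. So we can fix $s_0$ so large that the derivative of $\vt\mapsto v_0$ at zero satisfies, for $i=0$ and with a factor $2$ to spare, the cone condition
\begin{equation}\label{cone}
\max\big(|\Delta v_i-\Delta v_i^u|_i,\ |\Delta\vt|_i\big)\le|\Delta v_i^u|_i .
\end{equation}
Here $\Delta$ denotes differences between two values of the parameter. We modify the nonlinear part of $\vt\mapsto v_0$ by radial retraction outside a small ball $B\subset\cP_0\cap\Theta$. Then \eqref{cone} holds for $i=0$ and any two points of $\cP_0$. For small $r$, induction with \eqref{rec} gives \eqref{cone} for all $i$, together with
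\begin{equation}\label{expa}
|\Delta v_{i+1}^u|_{i+1}\ge e^{2a}|\Delta v_i^u|_i .
\end{equation}
Thus $\vt\mapsto v_n^u$ is a continuous, injective and proper map between spaces of dimension $k$. By invariance of domain it is onto. The unique $\vt\in\cP_0$ with $v_n^u=0$ is called the \emph{parameter of the chain}.

\step3 \emph{Estimates.} Fix a large time $\tau$ with $\phi_\tau x_0\in\Gamma$. We use only chains that first run along the orbit of $x_0$ until time $\tau$, and then consist of pieces of orbits of duration at most $N_1$ with both ends in $\Gamma$.

Let $i_*$ be the index of the last node before time $\tau$. For $i\ge i_*$ we have $\ell(z_i)\le\ell_*$, with $\ell_*$ independent of $\tau$. Let $\vt$ be the parameter of the chain and $U=\max_i|v_i|_i$. The value $0$ of the parameter gives zero deviations up to the index $i_*$. Comparing with it by \eqref{cone} and \eqref{expa}, we get
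$$
\max(|v_i|_i,|\vt|_i)\le e^{-2a(i_*-i)}U,\qquad i\le i_* .
$$
If $\tau$ is large enough, it follows that $|v_0|_0\le U/4$ and that
$$
|\vt|_i\le\ell_*^2e^{-2ai_*}U\le U/N_1,\qquad i\ge i_* .
$$

Let $\rho_i=|R_i(v_i,\vt)|_{i+1}$. Then $\rho_i\le Cr(|v_i|_i+|\vt|_i)$, with an additional term $r$ at jumps. By \eqref{rec},
\begin{equation}\label{two}
\begin{split}
|v_i^u|_i&\le e^{-2a}\big(|v_{i+1}^u|_{i+1}+\rho_i\big),\\
|v_{i+1}-v_{i+1}^u|_{i+1}&\le e^{-2a}|v_i-v_i^u|_i+\rho_i .
\end{split}
\end{equation}
Iterate the first inequality backwards from $v_n^u=0$ and the second forwards. This gives $U\le U/4+Cr(U+1)$, so $U\le Cr\le1$. For large $\tau$ we also have $\vt\in B$. Hence the modifications of Step 2 play no role, and the $v_i$ are the true deviations.

We need two estimates of the times $s_i$. Both use $|\omega_{z_i}(v)|\le r|v|_i$.

(a) Summing \eqref{two} over one piece after $\tau$, which has at most $N_1$ steps, we obtain $\sum|v_i|_i\le C(U+r)+Cr\sum|v_i|_i$. So the corrections of time along this piece add up to at most $Cr$.

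(b) Let two chains have the same $z_i,h_i$ for $i<n$. Applying \eqref{cone} and \eqref{expa} to their parameters, we obtain $\sum_{i<n}|\Delta v_i|_i\le C$. So their times $s_i$, $i\le n$, differ by at most $Cr$, whatever their later parts are.

\step4 \emph{Construction.} Put $t_*=\tau+m+1$. Start with the chain that ends at $\phi_\tau x_0$. Its parameter is $0$ and its final time is $s_n=\tau$.

At stage $j$, the current chain ends at a point of $\Gamma$ at a time $s_n$ with $m\le t_j-s_n\le N_1$. We make its last step jump to a piece of duration $t_j-s_n$ leading to the cell of $w_j$. Then we jump to $w_j$ and run along its orbit during the time $N$.

By (a) and (b), the new chain visits each node $\phi_tw_j$ at a time within $Cr$ of $t_j+t$. In particular, if $Cr\le1$, the next stage is possible. By (b), all later stages together change these times by at most $Cr$, so the errors do not accumulate.

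For the final chain the Euclidean lengths of $\vt$ and of all $v_i$ are at most $Cr$. Gronwall's inequality between the nodes gives both assertions, provided $Cr\le\gamma$.
\end{pf}

\noindent{\bf Proof of Theorem \ref{T4}.}\enspace
Fix $\gamma\in(0,1/2)$. Take $\Gamma$ and $m$ from Lemma \ref{L5}, and $N\ge(m+1)/\gamma$. Let $O$ be the open $\gamma e^{-KN}$-neighbourhood of $\Gamma\cap\phi_{-N}\Gamma$, so that $\mu(O)>1-2\gamma$. Call a time $t$ bad if
$$
X_t\notin O\qquad\text{or}\qquad\e\sup_{s\le N}|W_{t+s}-W_t|>\gamma e^{-KN}.
$$
By $\cR_3$ and Markov's inequality, with probability tending to one the bad times in $[0,T]$ have measure at most $3\gamma T$. Averaging over $t_1$, we find an admissible sequence $(t_j)$ with at most $3\gamma T/(N+m+1)$ bad terms in $[0,T]$.

For a good $t_j\le T$ choose $w_j\in\Gamma\cap\phi_{-N}\Gamma$ within $\gamma e^{-KN}$ of $X_{t_j}$. Choose the other $w_j$ in this set arbitrarily, and take $J$ with $t_J>T$. Let $\vt$ be given by Lemma \ref{L5}. The time $t_*$ does not depend on $\e$. So for small $\e$, by Gronwall's inequality, $|X_t-x_t(\vt)|\le3\gamma$ outside a set of times of measure at most $5\gamma T$.

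On that set $|X_t-x_t(\vt)|\le C+\dist(X_t,\supp\mu)$. By $\cR_3$,
$$
\frac{D_\e^2}T\le C\gamma+\frac2T\int_0^T\dist(X_t,\supp\mu)^2\dd t=C\gamma+o_P(1).
$$
As $\gamma$ is arbitrary, $D_\e^2/T\to0$. Consistency follows from Lemma \ref{L3}(a).\hfill$\Box$

\section{The case of MLE}\label{MLE}

Let $T=cL$. If $S$ is affine in $\vt$ on $\Theta$, then by $\cR_1$ and $\cR_3$ the MLE satisfies, with probability tending to one,
$$
\hat\vt_\e-\vt_0=\e\Big(\int_0^T\dot S^\top\dot S\,\dd t\Big)^{-1}\int_0^T\dot S^\top\dd W_t=O_P(\e/\sqrt T),
$$
where $\dot S=\dot S(\vt_0,X_t)$. This is a better rate than in \eqref{mde}. The price is a shorter horizon of fit.

\begin{Prop}
Suppose that $\cR$, $\cR_1$, $\cR_2$ hold and $T=cL$, $c>0$. Let $\bar\vt_\e\in\Theta$ be any estimator.

{\rm(a)} If $\bar\vt_\e-\vt_0=o_P(\e)$ and $c\lambda_1<1$, then $\|X-x(\bar\vt_\e)\|=\e^{1-c\lambda_1+o_P(1)}$.

{\rm(b)} Let $p\le k$, $\lambda_p>\lambda$ and $c\lambda_p>1$. If $\|X-x(\bar\vt_\e)\|=O_P(\e^\gamma)$ for some $\gamma>0$, then $\bar\vt_\e$ satisfies \eqref{mde}.
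\end{Prop}

\begin{pf}
Let $v=v^{\bar\vt_\e}$.

(a) Here $v_0=-\e\zeta+o_P(\e)$. Use the map \eqref{fix} with $\lambda_1$ in place of $\lambda$, so that $\Pi=0$, and with $b=v_0$. It gives $\|v\|_{\lambda_1}\le H\e$, and hence the upper bound. Since $\Pi_{\lambda_1}(x_0)\zeta\ne0$ a.s., Lemma \ref{L4} gives $|v_T|\ge\e e^{\lambda_1T}/H$. The lower bound follows from Lemma \ref{L3}(b).

(b) By Lemma \ref{L3}(b), $\sup|v_t|$ is bounded by a positive power of $\e$, so Lemma \ref{L4} applies. Also $He^{-\lambda_pT}|v_T|=o_P(\e)$. Step 3 of the proof of Theorem \ref{T1} now gives \eqref{mde}.
\end{pf}

Thus, under the conditions of (b), an estimator whose trajectory stays polynomially close to the data must have the limit law of the MDE and cannot attain the rate $\e/\sqrt T$. On a fixed interval either estimator can serve for a test based on the residuals $X-x(\cdot)$, as in \cite{Kut15,BA}. In the setting of Theorem \ref{T3}, the residuals of the MDE remain usable after the Lyapunov time, and their norm alone gives an ADF test.

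\end{document}
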